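# Locality without Weak Coupling: Absence of Phase Transitions and a Rate Dichotomy in Networked Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cooperative multi-agent reinforcement learning (MARL) on a network, with entropy regularization of fixed strength $\lambda$ per agent. Known bounds on the gap between $\kappa$-hop policies and the centralized optimum in this model need weak coupling and very strong regularization. We let nearby agents share random seeds and prove two results that need neither. First, on lines, rings, strips and trees of subexponential growth, the gap is $O(e^{-\kappa/\xi})$ for every $\lambda>0$, every discount factor and all transition kernels, uniformly in the number of agents. On the line, the worst-case length $\xi$ is $\exp(\Theta(1/\lambda))$. Second, on any network of polynomial growth of degree $d$, a gap of order $\kappa^{-\mu}$ with $\mu>7d$ that is robust to agent failures and action restrictions is in fact exponentially small. On the first class of networks we give a learning algorithm with radius $O(\log(1/\varepsilon))$ and $\tilde O(\varepsilon^{-2})$ episodes. Lower bounds show that the first result fails without shared seeds and fails on the square grid.

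## 1 Introduction

In networked MARL, each agent's state evolves according to its own action and the states of its neighbors. The global state space is exponentially large, so scalable methods let an agent see only a $\kappa$-hop neighborhood. These methods are justified only if little is lost against a controller that sees everything.

Zhang, Qu, Xu, Lin, Chen and Wierman [1] proved the first bound on this loss. With entropy regularization, they showed that it decays polynomially in $\kappa$. They asked whether the decay can be exponential, as it is in linear quadratic control (LQC) [2], and what accounts for the difference between the two settings.

Their theorem needs $\gamma<0.8$, a Dobrushin condition on the transitions, and a lower bound on the regularization weight $\tau$. They regard the last two conditions as hard to avoid. The bound on $\tau$ is especially restrictive. Rewards are averaged over the $n$ agents while entropies are summed, so each agent faces the temperature $\lambda=n\tau$. When $\tau$ is bounded below, on a lattice even the uniform policy is $O(1/n)$-optimal (Section 5.1). Yet their experiments, on a line with $\gamma=0.95$, work well outside these conditions. This raises a first question:

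> *Is the optimal policy local when coupling is strong and the per-agent temperature is small and fixed?*

Outside the weak-coupling regime, it is also unclear which rates are possible:

> *Can fast polynomial decay be the true rate, or does it force exponential decay?*

### 1.1 Contributions

Our benchmark is the optimum over all joint policies, which is at least as large as the optimum over product policies used in [1]. Our localized agents send a random seed along with their state.

- **No phase transition on thin networks.** For a class containing lines, rings, strips and all trees of subexponential growth, the optimal policy decays exponentially and $\kappa$-hop policies are exponentially near-optimal (Theorem 1). This holds for every $\lambda>0$ and $\gamma<1$, with no assumption on the transitions.
- **Polynomial decay implies exponential decay.** On every network of polynomial growth and at every temperature, a robust polynomial bound with a large enough exponent improves itself to an exponential bound (Theorem 2). One explicit policy attains it.
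- **Lower bounds.** Theorem 1 fails on the grid, its decay conclusion fails on trees of exponential growth, and its dependence on $\lambda$ is optimal up to the constant in the exponent. For product policies the gap is $\Omega(1/\kappa)$ even on the line (Theorem 3). On thin networks, the obstacle to an LQC-type rate is therefore independent randomization.
- **Learning.** On thin networks, a localized policy iteration algorithm reaches the global optimum with logarithmic radius, a sample size independent of $n$, and no exploration assumption (Theorem 4).

The main difficulty is that the optimal $Q$-function has infinite interaction range. At low temperature, the natural estimates lose a large factor in the correlation length at each Bellman step, so a closure argument as in [1] does not close. We work directly at the fixed point. A Riccati-type inequality shows that interactions that are small at one scale decay exponentially. A change-point argument shows that, on a thin network, interactions of any size shrink by nearly a factor $\gamma$ on passing to a larger scale.

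### 1.2 Related Literature

Exponential decay of the $Q$-functions of a *given* localized policy was established in [3, 4]. It underlies natural policy gradient under Dobrushin conditions [5] and the policy-dependent certificates of [6]. These results do not show that the optimal centralized policy is local. Recent work on average rewards obtains global convergence within a local policy class, under weak coupling and dominant entropy [7]. Exponential near-optimality against a centralized controller is known for LQC [2] and for a different model with mobile agents [8]. The closest work to ours is [1].

For a static Gibbs measure in one dimension, bounded interaction across cuts rules out phase transitions [9]. Regularity is known to survive one marginalization [10, 11]. The Bellman equation composes infinitely many marginalizations with random dynamics, so we need an estimate that does not deteriorate along the way.

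Several of our tools are classical. Cross-ratios come from Birkhoff [12]. Lemma 10 is a quantitative form of Landau's argument that a domain wall has too many possible positions. Theorem 2 is modeled on the self-improvement theorems for spin systems of Simon [13] and of Dobrushin and Shlosman [14]. The random-order analysis of our sampler follows Nguyen and Onak [15]. The learning step uses standard optimism for factored MDPs [16].

## 2 Model & Preliminaries

### 2.1 Multi-Agent Markov Decision Process

The agents are the $n$ vertices of a connected graph $\mathcal G=(\mathcal N,\mathcal E)$. Write $\mathcal N_i^\kappa$ for the ball of radius $\kappa$ around $i$, with $\mathcal N_i=\mathcal N_i^1$. Write $X^{(r)}$ for the $r$-neighborhood of a set $X$. Fix a nondecreasing function $f$ with $|\mathcal N_i^\kappa|\le f(\kappa)$ for all $i$ and $\kappa$. Growth is *subexponential* if $\log f(\kappa)=o(\kappa)$. Constants may depend on $f$ but never on $n$.

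Agent $i$ has finite state and action spaces $\mathcal S_i$ and $\mathcal A_i$, with $|\mathcal A_i|\le A_{\max}$. Its reward is $r_i(s_{\mathcal N_i},a_i)\in[0,\bar r]$. The transition kernel is
$$P(s'\mid s,a)=\prod_i P_i(s_i'\mid s_{\mathcal N_i},a_i).$$

### 2.2 Value Function and $Q$-Function

A policy $\zeta$ maps each global state to a distribution on joint actions. For $\gamma\in(0,1)$ and $\tau=\lambda/n>0$, let
$$V^\zeta(s)=\mathbb E^\zeta_s\sum_{t\ge0}\gamma^t\Big[\frac1n\sum_i r_i(t)-\tau\log\zeta(a(t)\mid s(t))\Big],\qquad J(\zeta)=\mathbb E_{s\sim\rho}V^\zeta(s).$$
The rescaled optimal functions $v=V^*/\tau$ and $q=Q^*/\tau$ are the unique solution of
$$q(s,a)=\frac1\lambda\sum_i r_i(s_{\mathcal N_i},a_i)+\gamma\,\mathbb E[v(s')\mid s,a],\qquad v(s)=\log\sum_a e^{q(s,a)}.\tag{1}$$
The optimal policy is $\zeta^*(a\mid s)=e^{q(s,a)-v(s)}$. For any distribution $p$ with entropy $H(p)$,
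$$v(s)=\mathbb E_{a\sim p}\,q(s,a)+H(p)+\mathrm{KL}(p\,\|\,\zeta^*(\cdot\mid s)).\tag{2}$$
Iterating (2) gives
$$V^*(s)-V^\zeta(s)=\tau\,\mathbb E^\zeta_s\sum_{t\ge0}\gamma^t\,\mathrm{KL}\big(\zeta(\cdot\mid s(t))\,\|\,\zeta^*(\cdot\mid s(t))\big).\tag{3}$$
We use three constants, all finite under subexponential growth:
$$\Gamma=\sum_{t\ge0}\gamma^tf(t+1),\qquad \sigma=\frac{\bar r\,\Gamma}{\lambda},\qquad C_0=\frac{2\big(\bar r\Gamma+\lambda(2+\log A_{\max})\big)}{1-\gamma}.$$

### 2.3 Spatial Decay Properties

We enlarge the local states in two ways. Neither changes the values of the original states.

**Failures.** Each agent gets an absorbing state *off*, in which it earns zero and its neighbors read a fixed default state. The result is again a networked MDP on $\mathcal G$. If all agents outside a set $B$ are off, then $q$ equals, up to a constant, the function $q_B$ of an MDP $\mathcal M_B$ on the agents in $B$. We give $\mathcal M_B$ the same $\lambda$, so its $\tau$ is $\lambda/|B|$. Distances are always measured in $\mathcal G$.

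**Menus.** A *configuration* $z$ gives each agent a pair $z_i=(s_i,D_i)$. The nonempty menu $D_i\subseteq\mathcal A_i$ restricts the current action and resets to $\mathcal A_i$ after one step. Put
$$F(z)=\log\sum_{a\in\prod_iD_i}e^{q(s,a)}.$$
The optimal value at $z$ is $\tau F(z)$, and $\zeta^*(\cdot\mid z)$ is $\zeta^*(\cdot\mid s)$ conditioned on the menus. Identities (2) and (3) hold with $z$ in place of $s$. Full menus give $F=v$, and singleton menus give $F=q$.

**Definition 1 (Cross-difference).** Let $X,Y$ be disjoint sets of agents. A *rectangle over $(X,Y)$* consists of four points $z^{xy}$, $x,y\in\{0,1\}$, such that the coordinates in $X$ depend only on $x$, those in $Y$ depend only on $y$, and the rest are constant. The cross-difference of a function $G$ on it is
$$G(z^{00})+G(z^{11})-G(z^{01})-G(z^{10}).$$
Let $\delta_G(X,Y)$ be its maximum over all rectangles, and put $\psi=\delta_F$. Let $\theta(X,Y)\le\psi(X,Y)$ be the maximum for $F$ over rectangles in which only the menus, and not the states, of $Y$ vary.

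Swapping the two values of $x$ changes the sign, so these maxima also bound absolute values. They increase with $X$ and $Y$. By telescoping, they are subadditive in $X$.

**Definition 2 (Exponential decay).** The *interaction matrix* of $\zeta^*$ is $Z_{ij}=\theta(\{i\},\{j\})$, with $Z_{jj}=0$. For $\nu\ge1$ and $\alpha>0$, we call $\zeta^*$ *$(\nu,\alpha)$-exponential* if
$$\max_j\sum_iZ_{ij}\,e^{\alpha\,\mathrm{dist}(i,j)}\le\nu.$$

A ratio of sums lies between the extreme ratios of its terms, so $Z_{ij}$ is attained with singleton menus at $j$. Thus $Z_{ij}$ is the largest change in the log-odds between two actions of $j$ under $\zeta^*(\cdot\mid z)$ that a change of $z_i$ can cause.

## 3 Algorithm Design

### 3.1 Performance Gap between Localized Policies and Centralized Policies

**Definition 3 ($\kappa$-hop policies).** In every period, each agent $j$ draws a fresh independent seed $\omega_j$. A policy is *$\kappa$-hop* if each $a_i$ is a function of $(z_j,\omega_j)_{j\in\mathcal N_i^\kappa}$. Here $\zeta(\cdot\mid z)$ denotes the resulting law of the joint action.

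The $\kappa$-hop product policies of [1] are those in which each agent uses only its own seed.

**Definition 4 (Thin networks).** A *layering of width $w$* is a map $h:\mathcal N\to\mathbb Z$ that changes by at most one along each edge, with at most $w$ edges between any two consecutive levels. For an integer $w\ge1$, the graph is *$w$-thin* if every pair $i,j$ admits such a layering with $h(j)-h(i)\ge\lfloor\mathrm{dist}(i,j)/w\rfloor$.

Every tree is 1-thin: project onto the path from $i$ to $j$. In the same way, the Cartesian product of a tree with a connected $w$-vertex graph is $w$-thin.

Every graph of linear growth, $f(\kappa)=c(\kappa+1)$ with $c$ an integer, is $4c^2$-thin. Indeed, for $L=\mathrm{dist}(i,j)$, the first $L$ cuts between consecutive spheres around $i$ contain at most $2c^2L$ edges in total. At least half of them have at most $4c^2$ edges, and $h$ can count how many of these separate a vertex from $i$. This covers rings and strips.

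Our upper bounds are attained by one $\kappa$-hop policy $\hat\zeta^\kappa$, defined in Algorithm 1.

**Theorem 1.** *Let $\mathcal G$ be $w$-thin with subexponential growth. The following hold for every $\lambda>0$, every $\gamma\in(0,1)$, and all kernels and rewards.*

*(a) For a constant $c_\gamma$ depending only on $\gamma$, and all $i\ne j$,*
$$Z_{ij}\le\psi(\{i\},\{j\})\le2(1+8w\sigma)\,e^{-\mathrm{dist}(i,j)/\xi_0},\qquad \xi_0=w\,e^{c_\gamma(1+w\sigma)}.$$

*(b) There are $\nu,\alpha,\xi$, depending only on $w,f,\gamma$ and $\bar r/\lambda$, such that $\zeta^*$ is $(\nu,\alpha)$-exponential and, for all $\kappa$,*
$$\|V^*-V^{\hat\zeta^\kappa}\|_\infty\le C_0\,e^{-\kappa/\xi}.$$
*If $f$ is a polynomial, then $\xi\le e^{c(1+\bar r/\lambda)}$ with $c=c(w,f,\gamma)$.*

The transitions may be deterministic and need not mix. The sizes of the state spaces do not enter.

For general networks, define the *robust gap*
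$$g(\kappa)=\max_{\emptyset\neq B\subseteq\mathcal N}\ \inf_{\zeta\ \kappa\text{-hop on }\mathcal M_B}\ \max_z\ \big(V_B^*(z)-V_B^\zeta(z)\big).$$
The policy may be tailored to the sub-network $B$. It sees further failures and menus only within $\kappa$ hops.

**Theorem 2.** *Let $f(\kappa)=c_1(\kappa+1)^d$, and let $\lambda>0$ and $\gamma\in(0,1)$ be arbitrary. Suppose that $g(\kappa)\le c_2(\kappa+1)^{-\mu}$ for all $\kappa$, where $\mu>7d$. Then $\zeta^*$ is $(\nu,\alpha)$-exponential and*
$$g(\kappa)\le C_0\,e^{-\kappa/\xi}\quad\text{for all }\kappa.$$
*The policy $\hat\zeta^\kappa$ attains this bound. The constants $\nu,\alpha,\xi$ depend only on $c_1,c_2,d,\mu,\lambda,\gamma,\bar r,A_{\max}$.*

Thus, for any family of such MDPs, the worst-case robust gap is either exponentially small or fails to be $O(\kappa^{-\mu})$ for every $\mu>7d$. The hypothesis asserts only that good local policies exist, while the conclusion gives one that is computed from local data.

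**Theorem 3.** *Fix $\gamma\in(0,1)$, $\bar r=1$ and binary actions. For every $\kappa$ and every $0<\lambda\le\gamma^2/12$, there are instances with the following properties.*

*(a) On a line with $n=2\kappa+3$, every $\kappa$-hop product policy is worse than the best centralized product policy by at least $\gamma^2/(8n)$.*

*(b) On the same line, if $2n\le e^{\gamma^2/(4\lambda)}$, every $\kappa$-hop policy has $J(\zeta^*)-J(\zeta)\ge\gamma^2/(4n)$.*

*(c) On a square grid with $n=(2\kappa+3)^2$, every $\kappa$-hop policy has $J(\zeta^*)-J(\zeta)\ge\lambda/(2n)$.*

*Moreover:*

*(d) Suppose a family of trees has, for each $\lambda>0$, constants $\nu,\alpha$ such that every MDP on these trees has a $(\nu,\alpha)$-exponential optimal policy. Then the family has subexponential growth.*

Part (a) shows that, at a small fixed $\lambda$, the exponential rate asked for in [1] is impossible in the policy class of [1]. Part (b) forces $\xi\ge e^{\Omega(1/\lambda)}$ as $\lambda\to0$, matching Theorem 1. By (d) and Theorem 1, a family of trees has exponential decay at all temperatures exactly when its growth is subexponential.

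### 3.2 Algorithm Design: Localized Policy Iteration with Shared Seeds

The seed of agent $j$ consists of a uniform priority $T_j\in[0,1]$ and independent unit exponentials $(E_{j,b})_{b\in\mathcal A_j}$.

> **Algorithm 1: the policy $\hat\zeta^\kappa$ (agent $i$).**
> 1. Let $B=\mathcal N_i^\kappa$. Read the configuration and seeds in $B$.
> 2. Go through $j\in B$ in increasing order of $T_j$. Compute the marginal $p$ of $a_j$ under the law proportional to $e^{q_B}$ on the current menus. Replace $D_j$ by $\{\arg\min_{b\in D_j}E_{j,b}/p(b)\}$.
> 3. Play the action left in $D_i$.

Each agent simulates its whole neighborhood, and the shared seeds keep overlapping simulations consistent.

Now suppose the kernels are unknown, and each agent knows only its own reward function. Learning runs for $M\ge2$ episodes, each starting from $\rho$ and lasting $T=\lceil\log M/(1-\gamma)\rceil$ steps. Put
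$$S=\max_i|\mathcal S_i|,\quad N_{\rm loc}=\max_i|\mathcal S_{\mathcal N_i}||\mathcal A_i|,\quad \iota=S+\log(N_{\rm loc}M^2T),\quad \hat r=\bar r(1+\Gamma).$$
Choose $p_{\max}$ so that $\gamma^{p_{\max}}f(\kappa)\hat r/(\lambda(1-\gamma))\le e^{-\kappa}/(2f(\kappa))$.

> **Algorithm 2: learning (agent $i$, episode $m$).**
> 1. For each $x=(s_{\mathcal N_i},a_i)$, let $n_i(x)$ be its number of past visits and $\hat P_i(\cdot\mid x)$ the empirical kernel (arbitrary if $n_i(x)=0$). Set $b_i(x)=\min\{1,\sqrt{\iota/n_i(x)}\}$ and $\hat r_i=r_i+\bar r\Gamma b_i$.
> 2. Collect $(\hat P_j,\hat r_j)$ for $j\in B=\mathcal N_i^\kappa$.
> 3. On this estimate of $\mathcal M_B$, run $p_{\max}$ rounds of soft policy iteration, $\zeta\leftarrow\mathrm{softmax}(q^\zeta)$, from the uniform policy.
> 4. Play the episode by Algorithm 1, with the final $q^\zeta$ in place of $q_B$.

## 4 Convergence Analysis

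Let $\zeta^m$ be the joint policy played in episode $m$.

**Theorem 4.** *Under the hypotheses of Theorem 1, there are $C,\xi$ depending only on $w,f,\gamma,\lambda,\bar r,A_{\max}$ such that*
$$\frac1M\sum_{m=1}^M\mathbb E\big[J(\zeta^*)-J(\zeta^m)\big]\le C\left(\sqrt{\frac{\iota N_{\rm loc}T}{M}}+\frac{N_{\rm loc}T}{M}+e^{-\kappa/\xi}\right).$$

The local MDP has at most $(SA_{\max})^{f(\kappa)}$ state-action pairs, which gives the following.

**Corollary 5.** *A uniformly chosen $\zeta^m$ is $\varepsilon$-optimal in expectation with $\kappa=O(\log(1/\varepsilon))$ and $M=\tilde O(SN_{\rm loc}/\varepsilon^2)$. On networks of linear growth with fixed local spaces, each agent uses $\mathrm{poly}(1/\varepsilon)$ arithmetic operations.*

The degree of this polynomial grows with $\xi$, so it is large at low temperature.

## 5 Proofs of the Main Results

### 5.1 Key Idea: A Riccati Inequality for the Bellman Equation

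The first lemma bounds the total influence of a group of agents. It says nothing about how far that influence reaches through the optimal policy.

**Lemma 6.** *Take two networked MDPs on $\mathcal G$ with the same spaces, and pairs $(s,a)$ and $(s',a')$. If the kernels, rewards, states and actions agree outside $X$, then $|q(s,a)-q'(s',a')|\le\sigma|X|$ and $|v(s)-v'(s')|\le\sigma|X|$.*

For example, (3) and the bounded-differences inequality now show that the uniform policy loses at most $\lambda\sigma^2/(8(1-\gamma))$. This is $O(1/n)$ when $\lambda=n\tau$ with $\tau$ fixed, which is why we fix $\lambda$.

**Lemma 7.** *Let $X,Y$ be disjoint.*

*(a) If $e(X)$ edges leave $X$, then $\psi(X,Y)\le\min\{2\sigma|X|,\,8\sigma e(X)\}$.*

*(b) Let $\mathrm{dist}(X,Y)\ge3$. On a rectangle over $(X,Y)$ with singleton menus outside $X\cup Y$, the cross-difference of $F$ is at most $\gamma\,\psi(X^{(1)},Y^{(1)})$.*

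Part (b) says that once the actions between $X$ and $Y$ are fixed, the two sets interact only through the discounted future. The next theorem bounds the cost of releasing those actions.

**Theorem 8 (Riccati inequality).** *Let $X\subseteq X'$ and $Y\subseteq Y'$, with $\mathrm{dist}(X',Y')\ge3$. For any partition $\Lambda_1,\dots,\Lambda_m$ of $\mathcal N\setminus(X'\cup Y')$,*
$$\psi(X,Y)\le\gamma\,\psi\big(X'^{(1)},Y'^{(1)}\big)+\frac14\sum_{l=1}^m\theta(X,\Lambda_l)\,\theta(Y,\Lambda_l).\tag{4}$$

Like the Riccati equation of LQC, (4) has a linear and a quadratic term. The linear coefficient is $\gamma$ at every temperature. Moreover, the actions inside $X'$ and $Y'$ are summed out at no cost. Strong short-range interactions can therefore be kept out of the quadratic term.

**Lemma 9.** *(a) Suppose that for every $z$, the laws $\zeta(\cdot\mid z)$ and $\zeta^*(\cdot\mid z)$ can be coupled so that each coordinate disagrees with probability at most $p$. Then $\|V^*-V^\zeta\|_\infty\le\frac12C_0\sqrt p$.*

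*(b) If $\zeta^*$ is $(\nu,\alpha)$-exponential, then $\hat\zeta^\kappa$ admits such a coupling with $p=\min\{1,e^{\nu-\alpha\kappa}\}$. Its gap is at most $C_0e^{-\alpha\kappa/(2\nu)}$, and the same holds on every $\mathcal M_B$.*

Lemmas 6 and 7 and Theorem 8 are proved in Appendix A, and Lemma 9 in Appendix B. By Lemma 9, Theorems 1 and 2 reduce to decay of $Z$. In each case we find one scale at which the interaction is small and then apply (4).

### 5.2 Proof of Theorem 1: Thin Networks

Fix a layering $h$ of width $w$, and set
$$\phi(L)=\max_{a\in\mathbb Z}\ \psi(\{h\le a\},\{h\ge a+L\}),\qquad L\ge1.$$
This function is nonincreasing, and $\phi(1)\le K:=8w\sigma$ by Lemma 7(a). Since $K$ may be large, (4) is not yet useful. We need the following fact, proved in Appendix B.

**Lemma 10.** *Let $\pi,\pi'$ be laws of a vector $(b_1,\dots,b_k)$ on a finite product space, and let $C\ge1$ and $0<\eta\le1$. Suppose their marginals satisfy $\pi_{\le j}\otimes\pi'_{>j}\le C\pi$ for all $1\le j<k$. If*
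$$k=\lceil131C/\eta^2\rceil^{\lceil2^{15}/\eta^4\rceil},$$
*then $\mathrm{TV}(\pi_j,\pi'_j)<\eta$ for some coordinate $j$.*

**Step 1: contraction across scales.** Let $\eta\le1/2$, and let $k$ be as in Lemma 10 with $C=e^{3u}$. We claim that
$$\phi(\ell)\le u\quad\Longrightarrow\quad\phi((2k+1)\ell)\le\gamma u+4\eta.\tag{5}$$

After shifting $h$, take a rectangle over $(\{h\le0\},\{h\ge(2k+1)\ell\})$ with cross-difference $\Delta$. Define the windows
$$I_j=\{(2j-1)\ell\le h\le2j\ell\},\qquad j=1,\dots,k.$$
Let $b_j$ be the joint action in $I_j$. Let $\pi^{xy}$ be the law of $b=(b_1,\dots,b_k)$ under $\zeta^*(\cdot\mid z^{xy})$. The log-probability of any specified actions equals $F$ with those menus made singletons, minus $F(z^{xy})$. So $\psi$ bounds the logarithms of cross-ratios of these laws.

Consecutive windows are $\ell$ levels apart. Splitting $b$ after coordinate $j$ therefore gives
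$$\pi^{00}(c,e')\,\pi^{00}(c',e)\le \exp(u)\,\pi^{00}(c,e)\,\pi^{00}(c',e')$$
for all left parts $c,c'$ and right parts $e,e'$. Summing over $c'$ and $e'$ yields $\pi^{00}_{\le j}\otimes\pi^{00}_{>j}\le \exp(u)\,\pi^{00}$.

The windows are also $\ell$ levels away from both ends. Hence $\log(\pi^{10}/\pi^{00})$ and $\log(\pi^{11}/\pi^{10})$ have oscillation at most $u$. Since all three are probability vectors, $\pi^{11}\le \exp(2u)\,\pi^{00}$.

Lemma 10 now applies to $\pi^{00}$ and $\pi^{11}$. It gives a window $j$ with $\mathrm{TV}(\pi^{00}_j,\pi^{11}_j)<\eta$.

Fix the actions in this window, and apply Lemma 7(b) to the two sets of levels on either side of it. They are at distance at least $\ell+2\geq 3$, and their 1-neighborhoods are $\ell$ levels apart. The cross-difference with $b_j$ fixed is thus at most $\gamma u$. Equivalently,
$$\pi^{00}_j(b_j)\,\pi^{11}_j(b_j)\le e^{\gamma u-\Delta}\,\pi^{01}_j(b_j)\,\pi^{10}_j(b_j).$$
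Take square roots, sum over $b_j$, and use Cauchy–Schwarz:
$$1-\eta\le\sum_{b_j}\sqrt{\pi^{00}_j(b_j)\,\pi^{11}_j(b_j)}\le e^{(\gamma u-\Delta)/2}.$$
Since $1-\eta\ge e^{-2\eta}$, this proves (5).

**Step 2: reaching a small scale.** Put $\epsilon_0=(1-\gamma)^2/40$ and $\eta=(1-\gamma)\epsilon_0/8$. Start from $\ell_0=1$ and $u_0=K$, and iterate (5) with $u_{p+1}=\gamma u_p+4\eta$. This gives scales $\ell_p$ with
$$\phi(\ell_p)\le u_p\le\gamma^pK+\epsilon_0/2,\qquad \log(\ell_{p+1}/\ell_p)=O_\gamma(1+u_p).$$
Stop at the first $p$ with $\gamma^pK\le\epsilon_0/2$, and let $W=\ell_p$. This takes $O_\gamma(1+\log(1+K))$ steps. Hence $\phi(W)\le\epsilon_0$ and $\log W=O_\gamma(1+K)$.

**Step 3: exponential decay.** Let $h'=\lfloor h/W\rfloor$, which is again a layering. Define $\Phi$ from $h'$ as $\phi$ was defined from $h$. Then $\Phi(L)\le\epsilon_0$ for $L\ge2$.

For $L\ge6$, apply (4) with
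$$X=\{h'\le a\},\quad X'=\{h'\le a+1\},\quad Y=\{h'\ge a+L\},\quad Y'=\{h'\ge a+L-1\},$$
taking the remaining levels as blocks. This gives
$$\Phi(L)\le\gamma\,\Phi(L-4)+\frac14\sum_{l=2}^{L-2}\Phi(l)\,\Phi(L-l).$$
Let $x=(2/(1+\gamma))^{1/4}$ and $\Sigma_m=\sum_{L=2}^m\Phi(L)x^L$, with $\Sigma_1=0$. We have $x^2+x^3+x^4+x^5\le10$ and $\gamma x^4\le(1+\gamma)/2$. Therefore
$$\Sigma_m\le10\epsilon_0+\frac{1+\gamma}2\,\Sigma_{m-1}+\frac14\Sigma_{m-1}^2.$$
By induction, $\Sigma_m\le1-\gamma$ for all $m$. Thus $\Phi(L)\le x^{-L}$ for $L\ge2$.

Given $i$ and $j$, use the layering from Definition 4, shifted so that $h(i)=0$. Let $L=\lfloor\mathrm{dist}(i,j)/(wW)\rfloor$, so that $h'(j)\ge L$. If $L\ge2$, then $\psi(\{i\},\{j\})\le x^{-L}$. Otherwise we use $\psi(\{i\},\{j\})\le2\sigma$. This proves (a), with decay length $wW/\log x$.

For (b), take $\alpha=1/(2\xi_0)$ and $\nu=2(1+K)\sum_{L\ge0}f(L)e^{-\alpha L}$, and apply Lemma 9 with $\xi=2\nu/\alpha$. If $f$ is a polynomial, then $\xi$ is polynomially bounded in $K$ and $\xi_0$. ∎

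### 5.3 Proof of Theorem 2: Self-Improvement

Choose $\epsilon>0$ with $\mu>7d+(6d+2)\epsilon$. For an integer $W\geq1$, define the symmetric matrix
$$U^W_{ij}=\max(Z_{ij},Z_{ji})\,\mathbf 1\{\mathrm{dist}(i,j)\ge W\}.$$
For $\alpha\ge0$, the norm $\|U\|_\alpha=\max_i\sum_j|U_{ij}|e^{\alpha\,\mathrm{dist}(i,j)}$ is submultiplicative. Put $a_W=W^{-2d-\epsilon}$ and $\alpha_W=W^{-1-\epsilon}$. Call $W$ *good* if $\|U^W\|_0\le a_W$. Below, "large" means larger than a constant $W_0$ that is independent of $n$.

**Step 1: if $W$ is large and good, then $\|U^W\|_{\alpha_W}\le1$.**

Write $U=U^W$, and let $N_t$ be the indicator matrix of $\{\mathrm{dist}\le tW\}$. Take $i,j$ at distance $L\geq 1$, and let $t_L=\lfloor(L-1)/(2W)\rfloor$.

For $0\le t<t_L$, apply (4) with singleton blocks. Take $X,Y$ to be the balls of radius $tW$ around $i,j$, and $X',Y'$ the balls of radius $(t+1)W-1$. Every remaining agent $k$ is at distance at least $W$ from $X$ and $Y$. So $\theta(X,\{k\})\le(N_tU)_{ik}$, and likewise for $Y$. Chain these inequalities and bound the last term by Lemma 7(a):
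$$U_{ij}\le2\sigma f(L)\,\gamma^{L/(2W)-1}+\frac14\sum_{t\ge0}\gamma^t\,(N_tU^2N_t)_{ij}.\tag{6}$$

Let $0\le\alpha\le\alpha_W$. Entries with $L\le W^{1+\epsilon}$ contribute at most $3a_W$ to $\|U\|_\alpha$, because $W$ is good. For the other entries we use (6). Its first term contributes at most
$$\sum_{L>W^{1+\epsilon}}2\sigma f(L)^2\,\gamma^{L/(2W)-1}e^{\alpha L}.$$
This decays faster than any power of $W$, so it is at most $a_W$ for large $W$. For the second term, $\|N_t\|_\alpha\le f(tW)\exp(tW^{-\epsilon})$, so $\sum_t\gamma^t\|N_t\|_\alpha^2\le CW^{2d}$. Altogether,
$$\|U\|_\alpha\le4a_W+CW^{2d}\,\|U\|_\alpha^2.$$
For large $W$, this excludes the value $\|U\|_\alpha=5a_W$. The norm is continuous in $\alpha$ and is at most $a_W$ at $\alpha=0$. Hence $\|U\|_{\alpha_W}<5a_W\le1$.

**Step 2: a small gap bounds $Z$.** We claim that, for $\kappa<\mathrm{dist}(i,j)\le R$,
$$Z_{ij}\le C\sqrt{f(R)\,g(\kappa)}+2\sum_{k\notin\mathcal N_j^R}Z_{kj}.\tag{7}$$

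Take $z,z'$ that differ only at $i$, with a full menu at $j$. In both, switch off every agent outside $B=\mathcal N_j^R$. Each log-odds at $j$ moves by at most $\sum_{k\notin B}Z_{kj}$, which accounts for the second term. It remains to compare the two configurations in $\mathcal M_B$.

Every $\kappa$-hop policy gives $a_j$ the same law at $z$ and $z'$. By (3), a policy with gap $g'$ on $\mathcal M_B$ has divergence at most $|B|g'/\lambda$ from $\zeta_B^*$ at each of them. By Pinsker's inequality, the two optimal marginals of $a_j$ are within total variation $\sqrt{2f(R)g(\kappa)/\lambda}$ of each other.

By Lemma 6, all entries of these marginals are at least $e^{-\sigma}/A_{\max}$. Their log-odds therefore differ by at most $2A_{\max}e^\sigma$ times this distance. This proves (7).

**Step 3: if $W$ is large and good, then $W-1$ is good.**

Let $R=\lceil W^{1+2\epsilon}\rceil$. By Step 1, the entries of any row of $U^W$ beyond distance $R$ sum to at most $e^{-W^\epsilon}$. For distances between $W-1$ and $R$, apply (7) to both $Z_{ij}$ and $Z_{ji}$, with $\kappa=W-2$. Then
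$$\|U^{W-1}\|_0\le Cf(R)^{3/2}\sqrt{g(W-2)}+(2f(R)+1)e^{-W^\epsilon}=O\big(W^{(3d(1+2\epsilon)-\mu)/2}\big).$$
By the choice of $\epsilon$, this is at most $a_{W-1}$ for large $W$.

**Conclusion.** Every $W$ above the diameter of $\mathcal G$ is good, since $U^W=0$. By downward induction, $W=W_0+1$ is good. Step 1 and the bound $Z_{ij}\le2\sigma$ show that $\zeta^*$ is $(1+6\sigma f(W),\alpha_W)$-exponential. Lemma 9 completes the proof. ∎

### 5.4 Proof of Theorem 4: Convergence of the Learning Algorithm

Call agent $i$ *bad* in episode $m$ if $\mathrm{TV}(\hat P_i(\cdot\mid x),P_i(\cdot\mid x))>b_i(x)$ for some $x$. Apply Hoeffding's inequality with a union bound over subsets of $\mathcal S_i$, pairs $x$ and sample sizes. An agent is bad with probability at most $2^SN_{\rm loc}MTe^{-2\iota}\le1/M$. Let $\beta_m$ be the fraction of bad agents, so that $\mathbb E\beta_m\le1/M$.

Let $\tilde V$ and $\tilde\zeta$ be optimal for the global model $(\hat P_i,\hat r_i)_i$, whose rewards lie in $[0,\hat r]$. By Lemma 6, changing one coordinate changes $V^*$ by at most $\bar r\Gamma/n$. Replacing the kernels one at a time gives
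$$|(P-\hat P)V^*|\le\bar r\Gamma(\bar b+\beta_m),\qquad \bar b(s,a)=\frac1n\sum_ib_i(s_{\mathcal N_i},a_i).$$
The same bound holds for $\tilde V$, with $\hat r$ in place of $\bar r$. The bonus $\bar r\Gamma\bar b$ covers the first term, so monotonicity of the Bellman operator gives
$$\tilde V\ge V^*-\bar r\Gamma\beta_m/(1-\gamma).$$

Theorem 1 assumes nothing about the kernels, so it applies to every estimated model with common constants. Soft policy iteration contracts at rate $\gamma$, and the uniform policy loses at most $\hat r/(1-\gamma)$. Each agent's $q^\zeta$ is therefore within $e^{-\kappa}/(2f(\kappa))$ of the exact local solution. By (8) in Appendix B, this changes its action with probability at most $e^{-\kappa}$. Lemma 9(b) and (9) in Appendix B then give
$$\tau\,\mathrm{KL}\big(\zeta^m(\cdot\mid s)\,\|\,\tilde\zeta(\cdot\mid s)\big)\le Ce^{-\kappa/\xi}\quad\text{for all }s.$$

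Apply (2) to the estimated model with $p=\zeta^m(\cdot\mid s)$, replace $\hat P$ by $P$, and iterate along the true trajectory. This yields
$$J(\zeta^*)-J(\zeta^m)\le2\hat r\Gamma\;\mathbb E^{\zeta^m}\sum_{t\ge0}\gamma^t\,\bar b(s(t),a(t))+\frac{2\hat r\Gamma\beta_m+Ce^{-\kappa/\xi}}{1-\gamma}.$$

The terms with $t\ge T$ contribute $O(1/M)$. At the $k$-th visit of agent $i$ to $x$, with $k>2T$, the count in use is at least $k/2$. By Cauchy–Schwarz, the bonuses $b_i$ met over all episodes sum to at most
$$2TN_{\rm loc}+2\sqrt{2\iota N_{\rm loc}MT}.$$
Averaging over agents and episodes proves the theorem. ∎

## 6 Conclusion and Future Work

On thin networks of subexponential growth, any positive per-agent temperature makes the optimal policy exponentially local, however strong the coupling. On all networks of polynomial growth, a sufficiently fast robust polynomial rate is already exponential. Both results concern the regularized objective and use shared seeds.

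The threshold $7d$ is probably not optimal, although Theorem 3(c) shows that on the grid the gap can decay as slowly as $\kappa^{-2}$. We have also not classified all networks that are local at every temperature. A natural candidate condition is that percolation clusters have uniformly bounded expected size at every density below one.

## Appendix A: Proofs of Lemmas 6 and 7 and Theorem 8

### A.1 Proof of Lemma 6

Start the two systems from $(s,a)$ and $(s',a')$, and drive each agent's transition by the same noise in both. From time 1 on, give both systems the action drawn from $\zeta^*(\cdot\mid s(t))$ in the first system.

In (2), the divergence vanishes for the first system and is nonnegative for the second. The entropies are equal. Hence
$$q(s,a)-q'(s',a')\le\frac1\lambda\sum_{t\ge0}\gamma^t\,\mathbb E\sum_i\big(r_i(t)-r_i'(t)\big).$$
At time $t$, the states agree outside $X^{(t)}$ and the rewards agree outside $X^{(t+1)}$. The right side is therefore at most $\sigma|X|$. Exchanging the systems gives the absolute value. The bound on $v$ follows from (1). ∎

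### A.2 Proof of Lemma 7

Take a rectangle over $(X,Y)$ with singleton menus outside $X\cup Y$. Then
$$e^{F(z^{xy})}=\sum_{u\in\mathcal U_x}\sum_{u'\in\mathcal U'_y}e^{q(u,u')},$$
where $\mathcal U_x$ and $\mathcal U'_y$ are sets of state-action values on $X$ and $Y$, and the other coordinates are fixed. Sum the inequality
$$e^{q(u_0,u_0')+q(u_1,u_1')}\le e^{\delta_q(X,Y)}\,e^{q(u_0,u_1')+q(u_1,u_0')}$$
over $\mathcal U_0\times\mathcal U_1\times\mathcal U_0'\times\mathcal U_1'$. This shows that the cross-difference of $F$ is at most $\delta_q(X,Y)$.

**(a)** It follows that $\psi(X,Y)\le\psi(X,X^c)\le\delta_q(X,X^c)$. This is at most $2\sigma|X|$ by Lemma 6.

For the second bound, modify the at most $2e(X)$ endpoints of the cut so that they read default states across it. The modified MDP splits into two independent MDPs. Its function $q'$ is a sum over the two sides, so $\delta_{q'}(X,X^c)=0$. Lemma 6 gives $\|q-q'\|_\infty\le2\sigma e(X)$, and hence $\delta_q(X,X^c)\le8\sigma e(X)$.

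**(b)** Since $\mathrm{dist}(X,Y)\ge3$, no $\mathcal N_i$ meets both $X$ and $Y$. The rewards therefore have zero cross-difference. Drive the four transitions by common noise. For each value of the noise, the four next states form a rectangle over $(X^{(1)},Y^{(1)})$. As $v$ is $F$ with full menus, (1) gives $\delta_q(X,Y)\le\gamma\psi(X^{(1)},Y^{(1)})$. ∎

### A.3 Proof of Theorem 8

Let $\psi_l$ be the largest cross-difference of $F$ on rectangles over $(X,Y)$ with singleton menus on $\Lambda_{l+1},\dots,\Lambda_m$. Then $\psi_m=\psi(X,Y)$. A rectangle over $(X,Y)$ is also one over $(X',Y')$, so Lemma 7(b) gives $\psi_0\le\gamma\psi(X'^{(1)},Y'^{(1)})$.

Take a rectangle allowed in $\psi_l$. For each joint action $b$ in the menus of $\Lambda_l$, let $F_{xy}(b)$ be the value of $F$ at $z^{xy}$ with $\Lambda_l$ restricted to $b$. Then $e^{F(z^{xy})}=\sum_be^{F_{xy}(b)}$.

Put $G_1=F_{10}-F_{00}$ and $G_2=F_{01}-F_{00}$. Their oscillations in $b$ are at most $\theta(X,\Lambda_l)$ and $\theta(Y,\Lambda_l)$. Also, $F_{11}-F_{00}\le G_1+G_2+\psi_{l-1}$.

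With expectations under $p(b)\propto e^{F_{00}(b)}$, the cross-difference is at most
$$\psi_{l-1}+\log\frac{\mathbb Ee^{G_1+G_2}}{\mathbb Ee^{G_1}\,\mathbb Ee^{G_2}}=\psi_{l-1}+\int_0^1\!\!\int_0^1\mathrm{Cov}_{t,t'}(G_1,G_2)\,dt\,dt'.$$
Here the covariance is under $p$ tilted by $e^{tG_1+t'G_2}$. A covariance is at most a quarter of the product of the two oscillations. Hence $\psi_l\le\psi_{l-1}+\frac14\theta(X,\Lambda_l)\theta(Y,\Lambda_l)$, and (4) follows. ∎

## Appendix B: Proofs of Supporting Lemmas

### B.1 Proof of Lemma 9

We first record a standard coupling. Let $p,p'$ be positive distributions whose log-odds differ by at most $x$. Sample from both by minimizing $E_b/p(b)$ and $E_b/p'(b)$ with common exponentials. Both select $b$ with probability
$$\Big(\sum_c\max\Big\{\frac{p(c)}{p(b)},\frac{p'(c)}{p'(b)}\Big\}\Big)^{-1}\ge e^{-x}p(b).$$
Therefore
$$\Pr(\text{the selections differ})\le1-e^{-x}\le x.\tag{8}$$

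**(a)** Let $\hat a\sim\zeta(\cdot\mid z)$ and $a\sim\zeta^*(\cdot\mid z)$ be the coupled actions. By (2), the divergence equals
$$\mathbb E[q(s,a)-q(s,\hat a)]+H(a)-H(\hat a).$$
The first term is at most $n\sigma p$ by Lemma 6. The entropy difference is at most $\sum_iH(a_i\mid\hat a_i)$. Apply Fano's inequality, and note that the binary entropy of $x$ is at most $2\sqrt x$. This gives
$$\tau\,\mathrm{KL}\big(\zeta(\cdot\mid z)\,\|\,\zeta^*(\cdot\mid z)\big)\le\lambda(\sigma+2+\log A_{\max})\sqrt p.\tag{9}$$
Now apply (3).

**(b)** Run step 2 of Algorithm 1 on the whole network. By the chain rule, its output $a$ has law $\zeta^*(\cdot\mid z)$. Agent $i$'s run is the same procedure, with the same seeds, but with all agents outside $B=\mathcal N_i^\kappa$ switched off.

Condition on the priorities, and let $p_j$ be the probability that the two runs disagree at $j\in B$. At $j$'s turn, their configurations differ only outside $B$ and at earlier disagreements. By Definition 2 and (8),
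$$p_j\le\sum_{k\notin B}Z_{kj}+\sum_{k\in B:\ T_k<T_j}Z_{kj}\,p_k.$$

Unroll this recursion from $j_0=i$. It bounds $p_i$ by the sum of $\prod_{l=1}^mZ_{j_lj_{l-1}}$ over sequences with $j_0,\dots,j_{m-1}\in B$, $j_m\notin B$ and $T_{j_0}>\dots>T_{j_{m-1}}$. A given sequence satisfies the order condition with probability at most $1/m!$. Its steps have total length more than $\kappa$. Hence
$$\Pr(\hat a_i\ne a_i)\le e^{-\alpha\kappa}\sum_{m\ge1}\frac{\nu^m}{m!}\le e^{\nu-\alpha\kappa}.$$

Since $\min\{1,y\}\le y^{1/\nu}$, we get $\sqrt p\le2e^{-\alpha\kappa/(2\nu)}$, and (a) gives the bound on the gap. The interaction matrix of any sub-network is entrywise at most $Z$, so the same proof applies there. ∎

### B.2 Proof of Lemma 10

Write $k=m^N$, with $m=\lceil131C/\eta^2\rceil$ and $N=\lceil2^{15}/\eta^4\rceil$. Suppose that $\mathrm{TV}(\pi_j,\pi_j')\ge\eta$ for all $j$. Centering the indicator of an optimal test gives functions $X_j(b_j)\in[-1,1]$ with
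$$\mathbb E_\pi X_j\le-\eta/2,\qquad\mathbb E_{\pi'}X_j\ge\eta/2.$$

**Choosing a scale.** For $0\le p\le N$, split $\{1,\dots,k\}$ into consecutive intervals of length $m^p$. Let $e_p$ be the average, over these intervals, of $(\mathbb E_\pi+\mathbb E_{\pi'})$ applied to the square of the interval mean of $X$. Then $0\le e_p\le2$, so some $p<N$ has $e_p-e_{p+1}\le2/N$.

This difference is the average, over intervals of length $m^{p+1}$, of the expected empirical variance of their $m$ subinterval means. So some interval has subinterval means $Y_1,\dots,Y_m$, with average $\bar Y$, such that under both laws
$$\mathbb E\,\frac1m\sum_t|Y_t-\bar Y|\le\sqrt{2/N}\le\frac{\eta^2}{128}.\tag{10}$$

**Locating a change point.** For $1\le t<m$, define
$$\mathcal L_t=\{Y_r+\dots+Y_t<0\ \text{ for all }r\le t\},\qquad\mathcal R_t=\{Y_{t+1}+\dots+Y_r>0\ \text{ for all }r>t\}.$$
The events $\mathcal L_t\cap\mathcal R_t$ are disjoint, since for $t<t'$ they require opposite signs of $Y_{t+1}+\dots+Y_{t'}$. The hypothesis therefore gives
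$$\sum_t\pi(\mathcal L_t)\,\pi'(\mathcal R_t)\le C\sum_t\pi(\mathcal L_t\cap\mathcal R_t)\le C.\tag{11}$$

**Most terms are large.** Since $\bar Y\le1$ and $\mathbb E_{\pi'}\bar Y\ge\eta/2$, we have $\pi'(\bar Y\ge\eta/4)\ge\eta/4$. On this event, if $\mathcal R_t$ fails, then $|Y_r-\bar Y|$ has average at least $\eta/4$ on some interval starting at $t+1$.

Choose such intervals greedily from the left. They are disjoint and cover $t+1$ for every failing $t$. So the number of failures is at most $(4/\eta)\sum_r|Y_r-\bar Y|$. By (10),
$$\sum_t\pi'\big(\bar Y\ge\eta/4,\ \mathcal R_t\text{ fails}\big)\le\eta m/32.$$
Hence $\pi'(\mathcal R_t)\ge\eta/8$ for all but $m/4$ values of $t$. By symmetry, $\pi(\mathcal L_t)\ge\eta/8$ for all but $m/4$ values.

The left side of (11) is then at least $(m/2-1)\eta^2/64>C$, a contradiction. ∎

## Appendix C: Proof of Theorem 3

Orient the edges so that every out-degree is at most 2, which is possible on trees and grids. Actions are $\pm1$. All agents pass deterministically through four stages:

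0. The state is a label in $\{+1,-1,0\}$.
1. The state is a spin, equal to the label if that is nonzero and to the previous action otherwise.
2. The state is the number $c_i$ of out-neighbors with the opposite spin. The reward is $1-c_i/2$.
3. The state is absorbing.

All other rewards are zero. Put $\beta=\gamma^2/2$, so that $\lambda\le\beta/6$. From stage 0, a policy whose first action has law $p$ satisfies
$$nV^\zeta\le\mathrm{const}+\lambda H(p)-\beta\,\mathbb E_p[\text{number of edges with opposite spins}],\tag{12}$$
with equality if it is uniform afterwards. Under $\zeta^*$, the spins therefore follow the Ising measure with weight $\vartheta=e^{-\beta/\lambda}$ per disagreeing edge.

For (a)–(c), let $\rho$ give all boundary agents one common uniformly random sign, and all other agents the label 0. Call a spin *wrong* if it differs from this sign. The center is at distance $\kappa+1$ from the boundary. Under any $\kappa$-hop policy, it is therefore wrong with probability $1/2$.

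Let $p^*$ be the corresponding probability under $\zeta^*$. By (3), data processing and convexity,
$$n\big(J(\zeta^*)-J(\zeta)\big)\ge\lambda\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(p^*)\big)\ge\frac\lambda2\log\frac1{4p^*}.\tag{13}$$

**Part (a).** For a product policy, let $m_i$ be the mean spin of $i$ times the boundary sign. Let $H(m)$ be the entropy of a spin with mean $m$. The two end agents do best to act uniformly. Up to a constant, the right side of (12) is then $\sum_{i<n}G(m_i,m_{i+1})$, where $m_1=m_n=1$ and
$$G(m,m')=-\frac\beta2(1-mm')+\frac\lambda2\big(H(m)+H(m')\big).$$

Let $m^*\in[0,1]$ maximize $G(m,m)$, with value $u^*\ge G(1,1)=0$. Since $mm'\le(m^2+m'^2)/2$, we have $G\le u^*$ everywhere. From $u^*\ge0$ we also get
$$G(1,m^*)\ge-\frac\beta2\big(1-(m^*)^2\big)\ge-\lambda\log2.$$
A centralized product policy can set every interior mean to $m^*$. It obtains at least $(n-3)u^*-2\lambda\log2$.

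Under a $\kappa$-hop policy, the center has $m_i\le0$ for at least one of the two signs. For that sign, each side of the center has an edge with $m_im_{i+1}\le0$. The total is then at most $(n-3)u^*-\beta+2\lambda\log2$. The loss is at least $\beta-4\lambda\log2\ge\beta/2$. Averaging over signs and dividing by $n$ gives $\gamma^2/(8n)$.

**Part (b).** A wrong center requires a disagreeing edge on each side. Flipping all spins between two given disagreeing edges is injective and multiplies the weight by $\vartheta^{-2}$. Hence $p^*\le n^2\vartheta^2$. The right side of (13) is then at least $\beta-\lambda\log(2n)\ge\beta/2$.

**Part (c).** A wrong center is surrounded by a dual circuit of disagreeing edges. There are at most $\ell3^\ell$ such circuits of length $\ell$. Flipping the interior shows that each is present with probability at most $\vartheta^\ell$; this is Peierls' argument. Since $\vartheta\le1/9$,
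$$p^*\le\sum_{\ell\ge4}\ell\,3^{-\ell}=\frac1{12}.$$
The right side of (13) is at least $\frac\lambda2\log3\ge\lambda/2$.

**Part (d).** Set all labels to 0. On a tree, spins at distance $L$ have correlation $t^L$, where $t=\tanh(\beta/(2\lambda))$. Switching the menu of $i$ from $\{+1\}$ to $\{-1\}$ shows that
$$Z_{ij}\ge2\log\frac{1+t^L}{1-t^L}\ge4t^L.$$
Hence $\nu\ge4t^\kappa(|\mathcal N_j^\kappa|-1)$ for all $j$ and $\kappa$. The exponential growth rate of the family is thus at most $1/t$, and $t\to1$ as $\lambda\to0$. ∎
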